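# Bias and Variance of a Recursive Conditional Cumulative Distribution Function Estimator: A Short Proof of a Corrected Statement

Claude

*Autonomous unpublished manuscript*

**Abstract** Slama, Slaoui and Fathallah (2022) stated bias and variance expansions for a kernel estimator of a multivariate conditional cumulative distribution function, defined by stochastic approximation with stepsize $(\gamma_n)$ and bandwidth $(h_n)$. We derive these expansions from one scalar recursion for cumulants and one pointwise inequality. We work under their regularity assumptions, at a point where the covariate density is positive, with nonnegative weights and $\gamma_nh_n^{-d}\to0$. The last two conditions are absent from the original statement, and counterexamples show that it is false without either of them. For weights of arbitrary sign, the same argument gives the expansions for a truncated estimator and the central limit theorem for the untruncated one.

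**Keywords** conditional cumulative distribution function, recursive kernel estimator, stochastic approximation, cumulants

**AMS 2010 subject classifications** 62G20, 62H12, 62L20.

## 1. Introduction

Let $(X_k,Y_k)$, $k\ge1$, be independent copies of a vector $(X,Y)\in\mathbb R^d\times\mathbb R^q$ with density $f_{(X,Y)}$, and let $f_X$ be the density of $X$. Where $f_X(x)>0$, the conditional cumulative distribution function (CCDF) is
$$\pi(y|x)=\frac{a(x,y)}{f_X(x)},\qquad a(x,y)=\int_{\mathbb R^q}\mathbb 1_{\{u\le y\}}f_{(X,Y)}(x,u)\,du .$$
When the data arrive one at a time, it is natural to estimate the numerator and the denominator recursively.

Mokkadem, Pelletier and Slaoui [9] studied a stochastic approximation estimator of $f_X$, and Slaoui [11] used ratios of such estimators in regression. Slama, Slaoui and Fathallah [10] introduced the corresponding CCDF estimator $\pi_n$. Their main result, [10, Theorem 1], concerns its bias and variance. More recently, Merai [8] proved asymptotic normality for a related univariate double-kernel estimator.

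The only proof of [10, Theorem 1] that we know is the original one. It combines five expansions: the bias and variance of the numerator, those of the denominator, and their covariance. The two expansions for the denominator and a summation lemma are imported from [9]. This yields the mean and variance of a linear approximation of $\pi_n$. The passage to the moments of $\pi_n$ itself is asserted without an estimate. For other kernel ratios, that passage has been studied by Collomb [4], by Doukhan and Lang [6], and in a recursive setting by Amiri, Crambes and Thiam [1].

Our proof starts from the fact that every cumulant of a linear stochastic approximation scheme with independent inputs satisfies a closed scalar recursion. Orders one and two give the constants of the theorem, and a crude bound at order four controls the ratio. Only two expansions are needed, with no covariance computation, weighted sums or concentration inequality. The proof uses no result of [9] or [10].

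The theorem cannot be proved exactly as printed, for two reasons.

- If negative weights are allowed, $\pi_n$ may have no expectation. We therefore treat $\pi_n$ truncated to $[-1,2]$, which is exactly $\pi_n$ when the weights are nonnegative.
- If $\gamma_nh_n^{-d}$ does not tend to zero, the stated variance may exceed $1/4$ although $0\le\pi_n\le1$. We therefore assume that it tends to zero.

The ingredients have classical sources. Lemma 1 is of the type introduced by Chung [3], who also obtained asymptotic normality from recursions for moments. It is a recursive form of [9, Lemma 2]. The linear approximation is that of [10], and it is handled as a single sum in the central limit theorems of [8] and [10]. Bounding the Taylor remainder of a bounded statistic in order to expand its moments goes back to Cramér [5, §27.7].

Section 2 fixes the notation and proves the lemma. Section 3 proves the theorem and deduces the weak convergence rate. Section 4, which Section 3 does not use, examines the added conditions, and Section 5 concludes.

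## 2. Preliminaries

Throughout, $(x,y)$ is fixed with $f_X(x)>0$, and we write $\pi=\pi(y|x)$. Given a kernel $\mathbf K$ and positive sequences $(\gamma_n)$ and $(h_n)$, put
$$W_n=h_n^{-d}\,\mathbf K\Big(\frac{x-X_n}{h_n}\Big),\qquad \chi_n=\mathbb 1_{\{Y_n\le y\}},\qquad v_n=\gamma_nh_n^{-d}.$$
Starting from $a_0=f_0=0$, define
$$a_n=(1-\gamma_n)a_{n-1}+\gamma_n\chi_nW_n,\qquad f_n=(1-\gamma_n)f_{n-1}+\gamma_nW_n. \tag{1}$$
The estimator of [10] is $\pi_n=a_n/f_n$ if $f_n\ne0$, and $\pi_n=0$ otherwise. Its truncation is
$$\widehat\pi_n=\max\{-1,\min\{\pi_n,2\}\}.$$

Let $\mu_j(\mathbf K)=\int z_j^2\mathbf K(z)dz$ and $R(\mathbf K)=\int\mathbf K^2(z)dz$. With $\partial_j=\partial/\partial x_j$, set
$$b=\frac1{2f_X(x)}\sum_{j=1}^d\mu_j(\mathbf K)\Big[\partial_j^2\pi(y|x)\,f_X(x)+2\,\partial_j\pi(y|x)\,\partial_jf_X(x)\Big],\qquad \tau=R(\mathbf K)\frac{\pi(1-\pi)}{f_X(x)}.$$

**Definition 1** (Galambos and Seneta [7])
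A positive sequence $(t_n)$ belongs to $\mathcal{GS}(\beta)$, or has *index* $\beta$, if $t_{n-1}/t_n=1-\beta/n+o(1/n)$.

Indices add under products and scale under powers. Summing logarithms gives $t_n=n^{\beta+o(1)}$, so a sequence of negative index tends to $0$.

**Assumptions:**

$(A_1)$ $\mathbf K$ is continuous and bounded, $\int_{\mathbb R^d}\mathbf K=1$, and for each $j$, $\int_{\mathbb R}z_j\mathbf K(z)dz_j=0$ and $\int_{\mathbb R^d}z_j^2|\mathbf K(z)|dz<\infty$.

$(A_2)$ $(\gamma_n)\in\mathcal{GS}(-\alpha)$ with $\alpha\in(1/2,1]$, $(h_n)\in\mathcal{GS}(-a)$ with $a\in(0,1]$, and
$$\lim_{n\to\infty}n\gamma_n\in(\rho,\infty],\qquad\text{where }\rho=\min\{2a,(\alpha-ad)/2\}.$$

$(A_3)$ $f_X$ and $a(\cdot,y)$ are bounded and twice differentiable, with bounded second partial derivatives.

$(A_4)$ $v_n\to0$.

**Discussion of the assumptions:**
Assumptions $(A_1)$–$(A_3)$ come from [10]. We omit the conditions imposed there on the joint density and on the continuity of the second derivatives. Since $(v_n)$ has index $ad-\alpha$, assumption $(A_4)$ is automatic for $a<\alpha/d$, which is the range considered in [9]. It implies $\rho\ge0$, so by $(A_2)$,
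$$\xi:=\lim_{n\to\infty}(n\gamma_n)^{-1}<\infty\qquad\text{and}\qquad\rho\xi<1 .$$

We say that *the weights are nonnegative* if $\mathbf K\ge0$ and $\gamma_n\le1$ for all $n\ge2$. In that case (1) gives $0\le a_n\le f_n$, and hence $\widehat\pi_n=\pi_n\in[0,1]$. This covers the Gaussian kernel with $\gamma_n=1/n$, used in the numerical work of [10].

**Lemma 1**
Suppose that $\gamma_n\to0$ and $\xi<\infty$. Let $p\ge1$ be an integer, and let $(t_n)\in\mathcal{GS}(-\beta)$ with $\beta\xi<1$. If real sequences satisfy
$$u_n=(1-\gamma_n)^pu_{n-1}+\gamma_ne_n\qquad\text{and}\qquad e_n/t_n^p\to c\in\mathbb R,$$
then $u_n/t_n^p\to c/\lambda$, where $\lambda=p(1-\beta\xi)$.

*Proof*
Since $1/n=(\xi+o(1))\gamma_n$, we have $\sum\gamma_n=\infty$ and
$$\big((1-\gamma_n)\,t_{n-1}/t_n\big)^p=1-\delta_n,\qquad\delta_n\sim\lambda\gamma_n .$$
Thus $z_n=u_n/t_n^p-c/\lambda$ satisfies $z_n=(1-\delta_n)z_{n-1}+o(\delta_n)$. Given $\varepsilon>0$, for all large $n$ we have $0<\delta_n<1$ and
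$$|z_n|-\varepsilon\le(1-\delta_n)(|z_{n-1}|-\varepsilon).$$
Iterating and using $\sum\delta_n=\infty$ gives $\limsup|z_n|\le\varepsilon$. □

## 3. Main results

Put
$$A_n=\frac{a_n-\pi f_n}{f_X(x)},\qquad B_n=\frac{f_n}{f_X(x)}-1,\qquad\text{so that}\quad\pi_n-\pi=\frac{A_n}{1+B_n}\ \text{ if }f_n\ne0. \tag{2}$$
Let $\kappa_p$ denote the cumulant of order $p$. It is homogeneous of degree $p$ and additive over independent summands. For Theorem 1 we need only the mean $\kappa_1$, the variance $\kappa_2$, and $\kappa_4(Z)=\mathbb E(Z-\mathbb EZ)^4-3\kappa_2(Z)^2$.

### 3.1. Cumulants of $A_n$ and $B_n$

**Proposition 1**
Assume $(A_1)$–$(A_3)$, and let $(Z_n)$ be either $(A_n)$ or $(B_n)$. For every $p\ge1$,
$$\kappa_p(Z_n)=(1-\gamma_n)^p\kappa_p(Z_{n-1})+\gamma_ne_{p,n}, \tag{3}$$
where
$$e_{1,n}=O(h_n^2),\qquad e_{p,n}=O(v_n^{p-1})\quad(p\ge2). \tag{4}$$
For $(A_n)$, moreover, $e_{1,n}/h_n^2\to b$ and $e_{2,n}/v_n\to\tau$.

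*Proof*
By (1), $Z_n=(1-\gamma_n)Z_{n-1}+\gamma_nT_n$, where $T_n=(\chi_n-\pi)W_n/f_X(x)$ for $A_n$ and $T_n=W_n/f_X(x)-1$ for $B_n$. As $T_n$ is independent of $Z_{n-1}$, relation (3) holds with $e_{p,n}=\gamma_n^{p-1}\kappa_p(T_n)$.

The cumulant $\kappa_p$ is a linear combination of products of moments of total order $p$, so Hölder's inequality gives $|\kappa_p(T_n)|\le C_p\mathbb E|T_n|^p$. Since $\mathbb E|W_n|^p\le h_n^{-d(p-1)}\|f_X\|_\infty\int|\mathbf K|^p$, this proves (4) for $p\ge2$.

If $g$ is twice differentiable with bounded second derivatives, then Taylor's formula and dominated convergence give
$$h_n^{-2}\int\mathbf K(z)\,[g(x-h_nz)-g(x)]\,dz\longrightarrow\frac12\sum_{j=1}^d\mu_j(\mathbf K)\,\partial_j^2g(x).$$
Indeed, the linear and mixed quadratic terms integrate to zero by $(A_1)$, and after removal of the linear term the integrand is dominated by $C|z|^2|\mathbf K(z)|$. The choice $g=f_X/f_X(x)$ gives $e_{1,n}=O(h_n^2)$ for $B_n$. The choice $g=(a(\cdot,y)-\pi f_X)/f_X(x)$ gives $e_{1,n}/h_n^2\to b$ for $A_n$, by the product rule, because $g=(\pi(y|\cdot)-\pi)f_X/f_X(x)$ near $x$.

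Finally, $(\chi_n-\pi)^2=(1-2\pi)\chi_n+\pi^2$. For $A_n$, dominated convergence therefore yields
$$h_n^d\,\mathbb ET_n^2=\frac1{f_X(x)^2}\int\mathbf K^2(z)\big[(1-2\pi)a(x-h_nz,y)+\pi^2f_X(x-h_nz)\big]dz\longrightarrow\tau .$$
Since $\mathbb ET_n\to0$, we get $e_{2,n}/v_n\to\tau$. □

### 3.2. Bias and variance of $\pi_n$

Formulas (5)–(8) below are formulas (14)–(17) of [10]. Write $a^*=\alpha/(d+4)$.

**Theorem 1**
Assume $(A_1)$–$(A_4)$ and $f_X(x)>0$.

1. If $a\le a^*$, then
$$\mathbb E[\widehat\pi_n]-\pi=\frac{b}{1-2a\xi}\,h_n^2+o(h_n^2). \tag{5}$$
If $a>a^*$, then
$$\mathbb E[\widehat\pi_n]-\pi=o\Big(\sqrt{\gamma_nh_n^{-d}}\Big). \tag{6}$$
2. If $a<a^*$, then
$$Var[\widehat\pi_n]=o(h_n^4). \tag{7}$$
If $a\ge a^*$, then
$$Var[\widehat\pi_n]=\frac{\tau}{2-(\alpha-ad)\xi}\,\frac{\gamma_n}{h_n^d}+o\Big(\frac{\gamma_n}{h_n^d}\Big). \tag{8}$$

In particular, if the weights are nonnegative, then (5)–(8) hold for $\pi_n$ itself.

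*Proof*
*The linear term.* Choose $p$ and $r_n$ according to the table. The inequality $a\le a^*$ is equivalent to $2a\le(\alpha-ad)/2$, so $(r_n)$ has index $-\rho$ in every row. The fifth column follows from Proposition 1 for $(A_n)$, since $h_n^4/v_n$ has index $(d+4)(a^*-a)$. Lemma 1 with $t_n=r_n$ gives the last column.

| Formula | Range | $p$ | $r_n$ | $\lim e_{p,n}/r_n^p$ | $\lim\kappa_p(A_n/r_n)$ |
|---|---|---|---|---|---|
| (5) | $a\le a^*$ | $1$ | $h_n^2$ | $b$ | $b/(1-2a\xi)$ |
| (6) | $a>a^*$ | $1$ | $\sqrt{v_n}$ | $0$ | $0$ |
| (7) | $a<a^*$ | $2$ | $h_n^2$ | $0$ | $0$ |
| (8) | $a\ge a^*$ | $2$ | $\sqrt{v_n}$ | $\tau$ | $\tau/(2-(\alpha-ad)\xi)$ |

Thus (5)–(8) hold with $\pi+A_n$ in place of $\widehat\pi_n$. Adding $\Delta_n=\widehat\pi_n-\pi-A_n$ changes the mean and the standard deviation by at most $(\mathbb E\Delta_n^2)^{1/2}$. It remains to show that $\mathbb E\Delta_n^2=o(r_n^2)$.

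*The remainder.* With $D_n=(A_n^2+B_n^2)^{1/2}$, we have
$$|\Delta_n|\le10D_n^2. \tag{9}$$
Indeed, if $D_n\le1/2$, then (2) gives $|\pi_n-\pi|\le1$, so $\widehat\pi_n=\pi_n$ and $|\Delta_n|=|A_nB_n|/(1+B_n)\le D_n^2$. If $D_n>1/2$, then $|\Delta_n|\le2+D_n\le10D_n^2$.

Next, $h_n^4/r_n\to0$ and $v_n/r_n\to0$: one of these sequences equals $r_n$, which tends to $0$, and the other has index at most $-2a$. By (4), $e_{p,n}=o(r_n^{p/2})$ for $p=1,2,4$. Lemma 1 with $t_n=\sqrt{r_n}$ now shows that the cumulants of these orders of $A_n/\sqrt{r_n}$ and $B_n/\sqrt{r_n}$ tend to $0$. Since any fourth moment is at most $8(\kappa_1^4+\kappa_4+3\kappa_2^2)$, we obtain
$$\mathbb EA_n^4+\mathbb EB_n^4=o(r_n^2). \tag{10}$$
Together with (9), this gives $\mathbb E\Delta_n^2=o(r_n^2)$. □

**Remark 1**
The first half of the proof uses only $(A_1)$–$(A_3)$ and $\xi<\infty$. Under these assumptions alone it gives the four expansions for the linear approximation $\pi+A_n$, which are the ones computed in [10].

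### 3.3. Weak pointwise convergence rate of $\pi_n$

The remaining cumulants give [10, Theorem 2] under $(A_4)$, with no truncation and no sign condition.

**Theorem 2**
Assume $(A_1)$–$(A_4)$ and $f_X(x)>0$.

1. If $\gamma_n^{-1}h_n^{d+4}\to c\in[0,\infty)$, then
$$\sqrt{\gamma_n^{-1}h_n^d}\,(\pi_n-\pi)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(\frac{\sqrt c\;b}{1-2a\xi},\ \frac{\tau}{2-(\alpha-ad)\xi}\Big),$$
where the mean is read as $0$ when $c=0$.
2. If $\gamma_n^{-1}h_n^{d+4}\to\infty$, then $h_n^{-2}(\pi_n-\pi)\to b/(1-2a\xi)$ in probability.

*Proof*
By (10), $B_n\to0$ in probability. By (2) and Slutsky's lemma, we may replace $\pi_n-\pi$ by $A_n$.

In the first case $a\ge a^*$, with equality if $c>0$. For $t_n=\sqrt{v_n}$, the limit of $e_{p,n}/t_n^p$ is $\sqrt c\,b$ for $p=1$, $\tau$ for $p=2$, and $0$ for $p\ge3$. By Lemma 1, all cumulants of $A_n/t_n$, and hence all its moments, converge to those of the stated normal law. That law is determined by its moments, so convergence in distribution follows [2, Theorem 30.2].

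In the second case $a\le a^*$. Lemma 1 with $t_n=h_n^2$ shows that the mean of $A_n/h_n^2$ tends to $b/(1-2a\xi)$ and that its variance tends to $0$. □

## 4. The role of the added conditions

In this section we write (1) as $f_n=\sum_{k\le n}w_{nk}W_k$ and $a_n=\sum_{k\le n}w_{nk}\chi_kW_k$, where $w_{nk}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j)$.

### 4.1. Counterexamples to the unrestricted statement

Doukhan and Lang [6, Section 4] already point out that their treatment of ratio moments requires a nonnegative kernel. All the examples below satisfy the hypotheses of [10, Theorem 1].

**Proposition 2**
Let $X$ and $Y$ be independent and standard Gaussian, with $q=1$ and $y=0$.

1. Let $d=2$, $\mathbf K$ be Gaussian, $\gamma_n=1/n$ and $h_n=cn^{-a}$ with $a\in[1/2,1)$. If $c>0$ is small enough, then (8) fails for $\pi_n=\widehat\pi_n$.
2. Let $d=1$ and $h_n=n^{-1/5}$. Then $\mathbb E|\pi_n|=\infty$ for every $n\ge2$ in each of the following cases:
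   - $\gamma_n=1/n$, and $\mathbf K$ is a $C^1$ kernel satisfying $(A_1)$ that takes a negative value, such as $(3-z^2)e^{-z^2/2}$ normalized to have integral one;
   - $\gamma_n=5/(2n)$, and $\mathbf K$ is Gaussian.

*Proof*
1. Since $\pi_n\in[0,1]$ and $v_n\ge c^{-2}$, we have $Var[\pi_n]/v_n\le c^2/4$. Formula (8) would make this ratio converge to $\tau/(1+2a)$, which is positive and does not depend on $c$.

2. Fix $n\ge2$ and write $w_{nk}W_k=\psi_k(X_k)$. Each $\psi_k$ is $C^1$ and integrable. In both cases $\psi_1$ takes a negative value, so its range contains an interval $(-\varepsilon,0)$. Likewise, each $\psi_k$ with $k\ge2$ takes arbitrarily small positive values. Hence $S=\sum_{k=2}^n\psi_k(X_k)$ lies in $(0,\varepsilon)$ with positive probability.

For $s\in(0,\varepsilon)$, the function $\psi_1+s$ has a zero and is not identically zero. Some component of $\{\psi_1+s\ne0\}$ therefore has a finite endpoint $t_0$. In that component and near $t_0$, we have $|\psi_1(t)|\ge s/2$ and $|\psi_1(t)+s|\le C|t-t_0|$. So $|\psi_1/(\psi_1+s)|$ is not integrable there against the Gaussian density.

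The event $\{\chi_1=1,\ \chi_2=\dots=\chi_n=0\}$ has probability $2^{-n}$ and is independent of the $X_k$. On it, $\pi_n=\psi_1(X_1)/(\psi_1(X_1)+S)$ whenever the denominator is nonzero. Tonelli's theorem gives $\mathbb E|\pi_n|=\infty$. □

### 4.2. The bias without $(A_4)$

Assumption $(A_4)$ is automatic in (5) and (7), and it cannot be dropped from (8). For completeness, we show that (6) survives without it. Thus, for nonnegative weights, (8) is the only one of the four formulas whose range has to be reduced.

**Proposition 3**
Assume $(A_1)$–$(A_3)$, $f_X(x)>0$ and $a>a^*$. If the weights are nonnegative, then $\mathbb E[\pi_n]-\pi=o(\sqrt{v_n})$.

*Proof*
By Theorem 1 we may take $a\ge\alpha/d$. It suffices to argue along a subsequence on which $v_n\to\ell\in[0,\infty]$. If $\ell=\infty$, use $|\pi_n-\pi|\le1$. Otherwise $a=\alpha/d$, so $(v_n)$ has index $0$, $\rho=0$ and $\xi<\infty$.

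Suppose that $\ell=0$. For $B_n$, the computation in Proposition 1 gives $e_{2,n}/v_n\to R(\mathbf K)/f_X(x)$. Lemma 1 with $t_n=\sqrt{v_n}$ then yields $\mathbb EA_n=o(\sqrt{v_n})$ and $\mathbb ED_n^2=O(v_n)$, and (9) gives the claim.

Suppose that $0<\ell<\infty$. We must show that the bias tends to $0$. Put $G_n=\sum_kw_{nk}W_k|\pi(y|X_k)-\pi|$. Dominated convergence gives $\mathbb E[W_k|\pi(y|X_k)-\pi|]\to0$, so $\mathbb EG_n\to0$ by Lemma 1 with $p=1$ and $t_n=1$. Conditioning on the $X_k$, we find for every $\eta>0$ that
$$|\mathbb E[\pi_n]-\pi|\le\mathbb P(f_n<\eta)+\mathbb EG_n/\eta. \tag{11}$$

Let $\theta=\frac12\sup\mathbf K$. The events $E_k=\{h_k^dW_k>\theta\}$ are independent, and $\mathbb P(E_k)\ge c_0h_k^d=c_0\gamma_k/v_k$ for some $c_0>0$ and all large $k$. Fix $L>0$, and let $I_n=\{k_n,\dots,n\}$ be the shortest block with $\sum_{k\in I_n}\gamma_k\ge L$. Since $\sum\gamma_k=\infty$, we have $k_n\to\infty$. Also $\log(v_j/v_{j-1})=o(\gamma_j)$. Hence, for large $n$ in the subsequence and all $k\in I_n$,
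$$\ell/2\le v_k\le2\ell,\qquad w_{nk}\ge e^{-2L}\gamma_k .$$
If some $E_k$ with $k\in I_n$ occurs, then $f_n\ge\eta:=\theta e^{-2L}\ell/2$. The probability that none occurs is at most $e^{-c_0L/(2\ell)}$. Let $n\to\infty$ in (11), and then let $L\to\infty$. □

## 5. Conclusion

Under $(A_1)$–$(A_4)$ and $f_X(x)>0$, the recursion (3) and the inequality (9) give the bias and variance expansions of [10]. They hold for $\pi_n$ when the weights are nonnegative, and for its truncation in general. The same recursion gives the limit law of $\pi_n$ for weights of either sign. Proposition 2 shows that some restriction on the weights and on the bandwidth is unavoidable in the original moment statement.
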